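# Online Minimization of Lower Subdifferentiable Functions by Randomized Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative lower semicontinuous cost functions on $E^n$ are revealed one at a time. After each one, an algorithm chooses a point and pays the function value plus the distance moved. For convex costs, the total is known to be within a factor $n+1$ of the optimum in hindsight. This paper extends the polynomial guarantee to nonconvex costs, for randomized algorithms and sequences fixed in advance. The class treated contains the differentiable functions for which $\kappa$ times the gradient is a lower subgradient, the $\kappa$th roots of nonnegative convex functions, and all finite sums and maxima of these. The competitive ratio is polynomial in $n$ and $\kappa$, whatever the length of the sequence, while no deterministic algorithm has a ratio below $2^{(1-1/\kappa)n}$. For $T$ arbitrary quasiconvex costs, the same method has ratio $(2n)^{O(\log^*T)}$. No bound on computing time is claimed. An application to dynamic facility location with concave transportation costs is given.

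**Key Words.** Lower subgradients, quasiconvex functions, convex function chasing, randomized online algorithms, facility location.

## 1. Introduction

Plastria (Ref. 1) showed that the cutting plane method does not need a convex objective. It suffices to have lower subgradients of bounded norm, as every Lipschitz quasiconvex function on $E^n$ does. His application was facility location with concave transportation costs. We ask how far convexity can be dispensed with when the objective changes over time and relocation has a price.

An algorithm starts at $x_0$. At time $t$, it is shown a function $f_t\ge 0$, chooses $x_t$, and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. Its competitive ratio compares the total with the least total attainable when all the functions are known beforehand.

Friedman and Linial (Ref. 2) posed this problem for convex sets and proved a lower bound of $\sqrt n$. Bubeck, Lee, Li, and Sellke (Ref. 3) obtained the ratio $2^{O(n)}$. Argue, Gupta, Guruganesh, and Tang (Ref. 4) and Sellke (Ref. 5) reduced it to $O(n)$, the latter to $n+1$ for convex functions.

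The horizon-independent results that we know for nonconvex costs assume uniform linear or quadratic growth away from a minimizer (Refs. 6 and 7). For arbitrary costs on $N$ points, the randomized ratio is $O(\log^2N)$ (Ref. 8), and it is $\Omega(\log N)$ in every metric (Ref. 9). Thus, arbitrary Lipschitz costs admit no finite ratio, even on a line. For $T$ costs with Lipschitz constant 1, discretization gives a ratio polynomial in $n\log T$.

We measure nonconvexity by the factor $\kappa$ by which a gradient must be lengthened to become a lower subgradient. Convexity corresponds to $\kappa=1$, the example $|x|^{1/2}$ of Ref. 1 to $\kappa=2$, and general quasiconvexity to $\kappa=\infty$. For nonnegative lower semicontinuous costs, chosen independently of the algorithm's random choices, we prove the following.

(i) For finite $\kappa$, there is a randomized algorithm with ratio $O((n+\kappa\log 2\kappa)^9)$. No growth, Lipschitz, diameter, or horizon assumption is needed, and each cost may be a sum of functions of the class (Theorem 4.2).

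(ii) For $T$ quasiconvex costs, there is a randomized algorithm with ratio $(Cn)^{2\log^*T+9}$, where $C$ is an absolute constant and $\log^*$ is the iterated logarithm (Corollary 4.1).

Randomization cannot be avoided in (i), since the deterministic ratio is exponential in $n$ for every $\kappa>1$. For convex costs, by contrast, a random point can always be replaced by its mean.

The proof is by induction on the dimension. If two distant paths are both cheap, a very small admixture of one pushes the other into a fixed hyperplane. The algorithm searches for that hyperplane by multiplicative weights, and loses only a factor $1+O(1/n)$ per dimension. Induction on the dimension with changes of scale is the approach of Ref. 3. The combination of algorithms by multiplicative weights is due to Blum and Burch (Ref. 10), and recursive combination across scales to Bartal, Blum, Burch, and Tomkins (Ref. 11).

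Section 2 introduces the classes of functions. Section 3 gives properties of the online problem and the deterministic lower bound. Section 4 develops the algorithm and proves (i) and (ii). Applications follow in Section 5, and open questions in Section 6.

## 2. Lower Subgradients and Classes of Costs

The norm on $E^n$ is Euclidean, $B(x,r)$ is a closed ball, and $a_+=\max\{a,0\}$. A *domain* is a nonempty closed convex set $X\subset E^n$. A *request* is a lower semicontinuous function $f:X\to[0,\infty)$.

As in Ref. 1, a vector $y^0$ belongs to the lower subdifferential $\partial^-f(y)$ if
$$f(x)\ge f(y)+\langle x-y,y^0\rangle\qquad\text{whenever } f(x)<f(y).$$

For $x,y\in X$ and $0<\lambda<1$, write $x_\lambda=(1-\lambda)x+\lambda y$. Let $1\le\kappa\le\infty$, with $\lambda^{1/\infty}=1$. Denote by $\mathcal Q_\kappa$ the class of requests satisfying
$$f(x_\lambda)\le f(x)+\lambda^{1/\kappa}\big(f(y)-f(x)\big)\qquad\text{whenever } f(x)\le f(y),\tag{1}$$
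and by $\mathcal P_\kappa$ the class of requests satisfying
$$f(x_\lambda)\le f(x)+\lambda^{1/\kappa}f(y)\qquad\text{for all } x,y.\tag{2}$$

Then $\mathcal Q_1$ consists of the convex requests and $\mathcal Q_\infty$ of the quasiconvex ones. The latter class contains every nonnegative lower subdifferentiable function on a domain (Ref. 1, Theorem 2.1). The following properties are immediate:

- $\mathcal Q_\kappa\subset\mathcal P_\kappa\subset\mathcal P_\infty$.
- Both classes are preserved by restriction to a smaller domain.
- $\mathcal P_\kappa$ is closed under finite sums and maxima.
- If $f\in\mathcal Q_\kappa$ and $\pi\ge0$, then $(f-\pi)_+\in\mathcal Q_\kappa$.

Condition (2) is a weak form of Breckner's $s$-convexity (Ref. 12). For $\kappa=\infty$, it defines the $P$-functions of Ref. 13.

**Theorem 2.1.** Let $\kappa<\infty$, and let the request $f$ be differentiable on a neighborhood of $X$. Then, $f\in\mathcal Q_\kappa$ if and only if $\kappa\nabla f(y)\in\partial^-f(y)$ for all $y\in X$.

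**Proof.** Let $f(x)\le f(y)$ and $\varphi(\lambda)=f(x_\lambda)-f(x)$. If (1) holds, then
$$\varphi(1)-\varphi(\lambda)\ge(1-\lambda^{1/\kappa})\varphi(1).$$
Dividing by $1-\lambda$ and letting $\lambda\to1$ gives $\kappa\varphi'(1)\ge\varphi(1)$, which is the lower subgradient inequality.

Conversely, that inequality at $x_\lambda$ gives $\varphi\le\kappa\lambda\varphi'$ wherever $\varphi>0$. Hence, $\lambda^{-1/\kappa}\varphi(\lambda)$ is nondecreasing from any point at which it is positive. This yields (1). □

If the inequality is required only toward a minimizer, one obtains quasar-convexity (Ref. 14).

**Theorem 2.2.** Let $\kappa<\infty$, and let $g$ be a convex request. Let $h:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and differentiable for $s>0$, with
$$h(s)-h(0)\le\kappa s\,h'(s),\qquad s>0.\tag{3}$$
Then, $h\circ g\in\mathcal Q_\kappa$. In particular, $g^{1/\kappa}\in\mathcal Q_\kappa$.

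**Proof.** For $0\le r<s$, concavity and (3) give $h(s)-h(r)\le\kappa(s-r)h'(s)$. By the preceding argument, $h$ satisfies (1). It remains to use $g(x_\lambda)\le(1-\lambda)g(x)+\lambda g(y)$ and the monotonicity of $h$. □

## 3. The Online Problem: Properties and Examples

Given requests $f_1,\dots,f_T$, the *$\rho$-cost* of a path $x_0,\dots,x_T$ in $X$ is
$$\sum_{t=1}^T\big(f_t(x_t)+\rho\|x_t-x_{t-1}\|\big).$$
Its *cost* is its 1-cost, and OPT is the least cost of a path from the given $x_0$.

An online algorithm chooses $x_t$ knowing the functions $f_1,\dots,f_t$. For randomized algorithms, the sequence is fixed in advance; that is, the adversary is oblivious. Our algorithms choose among finitely many alternatives at each step, so no measurability question arises. We allow extra moves between requests, charged at the same rate, since omitting them cannot increase the $\rho$-cost.

Let $S\ge1$ and $0<\rho\le1$. A class is *$(S,\rho)$-chaseable in dimension $m$* if, for every domain of dimension at most $m$ and every starting point, some online algorithm has expected $\rho$-cost at most $S\cdot\mathrm{OPT}$ on every finite sequence from the class. That algorithm has competitive ratio at most $S/\rho$. The words *with horizon $T$* restrict the definition to sequences of at most $T$ requests.

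For example, every class is $(1,1/(2T))$-chaseable with horizon $T$. Serve $f_t$ at a minimizer of $f_t(x)+\|x-x_0\|/T$, and return to $x_0$. For an optimal path $y$, the $\rho$-cost of this step is at most $f_t(y_t)$ plus $1/T$ times the length of $y$.

Let $v_s^t(x)$ denote the least cost of a path that is at $x$ at time $s$ and serves $f_{s+1},\dots,f_t$. The minimum exists by lower semicontinuity. It is nondecreasing in $t$ and 1-Lipschitz in $x$. For requests in $\mathcal P_\infty$, a convex combination of two paths shows that
$$v_s^t(x_\lambda)\le v_s^t(x)+v_s^t(y).\tag{4}$$

We first show why randomization is needed.

**Theorem 3.1.** Let $1<\kappa<\infty$. No deterministic algorithm has a competitive ratio below $2^{(1-1/\kappa)n}$ on the 1-Lipschitz members of $\mathcal Q_\kappa$ with domain $E^n$.

**Proof.** Let $x_0=0$, $0<\delta<1/2$, $\theta=2^{-n}\delta$, and $\gamma=\delta\theta/(2n)$. Superscripts on points denote coordinates. For $\omega\in\{-1,1\}^n$, put
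$$\ell_\omega(x)=1+\sum_{j=1}^n2^{j-1}\omega_j\gamma^{-j}x^j,\qquad f_\omega=\epsilon\big((\ell_\omega)_+^{1/\kappa}-\delta^{1/\kappa}\big)_+.$$
These functions belong to $\mathcal Q_\kappa$. Choose $\epsilon>0$ so small that they are 1-Lipschitz.

Start with any $\omega$. Before time $t$, reverse each $\omega_j$ for which $\omega_jx_{t-1}^j<-\theta\gamma^j$, and then request $f_\omega$. This ensures $\ell_\omega(x_{t-1})\ge1-\delta$. By the Lipschitz condition, the algorithm's cost $M$ over $T$ steps satisfies
$$M\ge T\epsilon\big((1-\delta)^{1/\kappa}-\delta^{1/\kappa}\big).$$
Moreover, $\omega_j$ is reversed at most $M/(\theta\gamma^j)$ times.

For each $\tau\in\{-1,1\}^n$, define a comparison path. Its $j$th coordinate is $\tau_j\gamma^j$ if $\tau$ agrees with the current $\omega$ at all indices below $j$, and is zero otherwise. At this point, $\ell_\omega=2^n$ if $\tau=\omega$, and $\ell_\omega=0$ otherwise.

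A reversal of $\omega_j$ affects only the coordinates above $j$, so it moves each comparison path by at most $2\gamma^{j+1}$. Each path therefore has length at most $2\gamma+\delta M$. Averaging over $\tau$ gives
$$\mathrm{OPT}\le2\gamma+\delta M+T\epsilon\,2^{n/\kappa-n}.$$
Let $T\to\infty$ and then $\delta\to0$. □

The next theorem is a version of the result of Ref. 10. We include the proof.

**Theorem 3.2.** Suppose that $N$ online algorithms start at the same point and remain in a set of diameter at most $d$, where $d>0$. For any $\alpha>0$, there is an online algorithm that occupies the position of one of them at each step and whose expected $\rho$-cost, at every time, is at most
$$(1+\alpha)\big(M+\rho d\,\alpha^{-1}\ln N\big).$$
Here, $M$ is the least expected $\rho$-cost of the $N$ algorithms up to that time.

**Proof.** Simulate all the algorithms, and condition on their random choices. Let $l_t(i)$ be the $\rho$-cost of step $t$ for algorithm $i$. With $\theta=\alpha/(\rho d)$, put
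$$w_t(i)=\exp\Big(-\theta\sum_{r\le t}l_r(i)\Big),\qquad Z_t=\sum_iw_t(i),\qquad \mu_t=w_t/Z_t.$$
Follow an index with law $\mu_t$. Since $\mu_{t-1}\ge(Z_t/Z_{t-1})\mu_t$, this can be done while changing the index with probability at most $1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t)$. A change adds at most $\rho d$ to the $\rho$-cost. By Jensen's inequality,
$$\sum_i\mu_t(i)l_t(i)\le\theta^{-1}\ln\sum_i\mu_t(i)e^{\theta l_t(i)}=\theta^{-1}\ln(Z_{t-1}/Z_t).$$
The total up to time $T$ is thus at most $(\theta^{-1}+\rho d)\ln(N/Z_T)$. Use $Z_T\ge w_T(i)$ for a fixed $i$, and take expectations. □

We will also use the standard fact that a subset of a ball of radius $r$ contains an $\epsilon$-net of itself with at most $(1+2r/\epsilon)^n$ points.

## 4. Minimizing a Sequence of Requests by Slicing

Fix integers $K\ge20n$ and $J\ge20K$, and set
$$\alpha=J^{-2},\qquad\rho=J^{-9},\qquad F=36J^2,\qquad A=2FK.$$
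Note that $J\ge400n$, $A\le4J^3$, and $4\rho A\le\alpha$. We treat two cases together.

*Case I.* The class is $\mathcal P_\kappa$, with $\kappa<\infty$ and $2^{J/\kappa}\ge2J^2$. Put $\sigma=0$.

*Case II.* The class is $\mathcal Q_\kappa$, with $\kappa\le\infty$. It is already known to be $(S',\rho')$-chaseable in dimension $n$, and $2^J\ge2J^2S'/\rho'$. Put $\sigma=2S'$. If this hypothesis holds only with horizon $T$, the whole construction is understood with that horizon.

Assume that the class is $(S,\rho)$-chaseable in dimension $m-1$, and let $X$ have dimension $m\le n$. We construct an algorithm on $X$.

Time is divided into phases. A phase begins at a time $s$ with a center $z\in X$, at which the algorithm stands, and a budget $b>0$. Define the decreasing compact sets
$$\Omega_t=\{x\in X\cap B(z,Ab)\mid v_s^t(x)\le b\},\qquad t>s.$$
Request $t$ is *ordinary* if $\Omega_t$ contains two points at distance at least $Fb$. The first request that is not ordinary is *terminal*, and ends the phase. We begin with the ordinary requests, for which we build auxiliary algorithms.

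Fix a point $q\in X$. For the analysis, let $t^*$ be a time with $v_s^{t^*}(q)\le2b$. We associate with $q$ a path $a$ in $X\cap B(q,2b)$, thresholds $\pi_i$, and errors $\varepsilon_i$.

In Case I, $a$ is a path attaining $v_s^{t^*}(q)$, and
$$\pi_i=0,\qquad\varepsilon_i=2^{-J/\kappa}\big(f_i(a_i)+\|a_i-a_{i-1}\|\big).$$
This path is used only in the analysis.

In Case II, $a$ is generated online by the given $(S',\rho')$-algorithm, started at $q$ on the domain $X\cap B(q,2b)$, and
$$\pi_i=f_i(a_i),\qquad\varepsilon_i=2^{-J}\|a_i-a_{i-1}\|.$$
The optimum on this smaller domain, up to $t^*$, is at most $2b$, because an optimal path from $q$ stays in it.

In both cases, the hypothesis on $J$ gives
$$\mathbb E\sum_{s<i\le t^*}\varepsilon_i\le\alpha b,\qquad\mathbb E\sum_{s<i\le t^*}\pi_i\le\sigma b.\tag{5}$$

The functions $\bar f_i=(f_i-\pi_i)_+$ belong to the class and are available online. The *reduced cost* of a path is its $\rho$-cost for these functions. Its actual $\rho$-cost exceeds the reduced cost by at most $\sum\pi_i$.

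For $0\le j\le J$, let $\beta_j=2^{j-J}\cdot2b$. We define algorithms $L_j(p,r)$, starting at time $r\ge s$ from a point $p\in X$ with
$$\|p-q\|\ge12b/\alpha+2\beta_j.\tag{6}$$
Each uses fresh random choices.

*Algorithm $L_0(p,r)$.* Let $u=(q-p)/\|q-p\|$ and
$$H=\{x\in X\cap B(p,3\beta_0)\mid\langle u,x-p\rangle=\beta_0\}.$$
This slice contains $p+\beta_0u$ and has dimension at most $m-1$. Move to $p+\beta_0u$, and run the algorithm for dimension $m-1$ on $H$, with requests $\bar f_i$.

*Algorithm $L_{j+1}(p,r)$.* Take an $(\alpha\beta_j/4)$-net of $Y=X\cap B(p,2\beta_j)$. Its points satisfy (6) at level $j$. Each triple $(p_1,p_2,p_3)$ of net points defines a candidate, which works in three stages, with $r_1=r$.

In stage $k$, the candidate moves to $p_k$ and follows $L_j(p_k,r_k)$ as long as $v_{r_k}^t(p_k)\le\beta_j$. At the first $t$ for which this fails, it serves $f_t$ at a minimizer of $f_t$ on $Y$. The stage is then complete, and $r_{k+1}=t$. After three complete stages, the candidate stays where it is.

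Combine the candidates by Theorem 3.2, applied to the reduced cost. By induction, they remain in $B(p,5\beta_j)$, so that $L_j(p,r)$ always remains in $B(p,3\beta_j)$.

**Lemma 4.1.** Let $p$ satisfy (6), let $s\le r\le t\le t^*$, and suppose that $v=v_r^t(p)\le\beta_j$. Conditionally on $a$, the expected reduced cost of $L_j(p,r)$ up to time $t$ is at most
$$S_j\Big(v+\alpha\beta_j+\sum_{r<i\le t}\varepsilon_i\Big),\qquad S_j=e^{4\alpha(j+1)}S.\tag{7}$$

**Proof.** Let $y$ be a path attaining $v$. It stays in $B(p,\beta_j)$.

Consider first $j=0$, and write $\beta=\beta_0$. Let $P$ be the orthogonal projection onto $u^\perp$. For $x\in B(p,\beta)$ and $x'\in B(q,2b)$, we have
$$\langle u,x'-x\rangle\ge8b/\alpha,\qquad\|P(x'-x)\|\le4b.$$
The segment $[x,x']$ meets the hyperplane defining $H$ at
$$\Pi(x,x')=(1-\lambda)x+\lambda x',\qquad\lambda=\frac{\beta-\langle u,x-p\rangle}{\langle u,x'-x\rangle},$$
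where
$$0\le\lambda\le\frac{\alpha\beta}{4b}\le2^{-J}.$$
Since $\|P(\Pi-p)\|\le\beta+2b\lambda\le2\beta$, this point lies in $B(p,3\beta)$.

The derivative of $\Pi$ in the direction $(\dot x,\dot x')$ is
$$P\xi-\frac{\langle u,\xi\rangle}{\langle u,x'-x\rangle}P(x'-x),\qquad\xi=(1-\lambda)\dot x+\lambda\dot x'.$$
Its norm is at most $(1+\alpha)(\|\dot x\|+2^{-J}\|\dot x'\|)$. The product of the two balls is convex. Hence, the path $\hat y_i=\Pi(y_i,a_i)$, which lies in $H$, satisfies
$$\|\hat y_i-\hat y_{i-1}\|\le(1+\alpha)\big(\|y_i-y_{i-1}\|+2^{-J}\|a_i-a_{i-1}\|\big).$$
Because $y_r=p$, it starts within $\alpha\beta/2$ of $p+\beta u$.

In Case I, (2) gives
$$\bar f_i(\hat y_i)\le f_i(y_i)+2^{-J/\kappa}f_i(a_i).$$
In Case II, quasiconvexity gives $f_i(\hat y_i)\le\max\{f_i(y_i),\pi_i\}$, and so
$$\bar f_i(\hat y_i)\le f_i(y_i).$$
In either case, the optimum on $H$ is at most $\alpha\beta/2+(1+\alpha)(v+\sum\varepsilon_i)$. Multiplying by $S$ and adding $\rho\beta$ for the initial move proves (7) for $j=0$.

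Now assume (7) at level $j$, and let $v\le\beta_{j+1}=2\beta$, where $\beta=\beta_j$. Choose $p_1,p_2,p_3$ successively, with $p_k$ within $\alpha\beta/4$ of $y_{r_k}$; a point whose stage does not begin by time $t$ is arbitrary. These choices and the times $r_k$ are not random.

During a complete stage, $y$ pays more than $(1-\alpha/4)\beta\ge2\beta/3$. Thus, at most two stages are completed by time $t$, and at most $1+3v/(2\beta)$ are begun.

Apply (7) to the part of each stage in which $L_j$ is followed. The optimum from $p_k$ on that part exceeds the cost of $y$ by at most $\alpha\beta/4$. A request $f_i$ that completes a stage is served at a value at most $f_i(y_i)$, since $y_i\in Y$. The two extra moves of a stage have $\rho$-cost at most $11\rho\beta\le\alpha\beta/4$. This candidate therefore has expected reduced cost at most
$$S_j\Big[v+\sum\varepsilon_i+\Big(1+\frac{3v}{2\beta}\Big)\frac{3\alpha\beta}2\Big].$$

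There are at most $(17J^2)^{3n}$ candidates. The additive term of Theorem 3.2 is thus at most
$$30\rho\beta\,n\,\alpha^{-1}\ln(17J^2)\le\alpha\beta/2.$$
The expected reduced cost of $L_{j+1}$ is consequently at most
$$(1+\alpha)S_j\Big[(1+9\alpha/4)v+2\alpha\beta+\sum\varepsilon_i\Big],$$
which proves (7) at level $j+1$. □

The ordinary requests of a phase are served as follows. Take an $\alpha b$-net of $X\cap B(z,Ab)$. Each pair $(p,q)$ of net points with $\|p-q\|\ge16b/\alpha$ defines a candidate. It moves from $z$ to $p$ and runs the algorithm $L_J(p,s)$ associated with $q$. Combine these candidates by Theorem 3.2, now for the actual $\rho$-cost. When the terminal request arrives, return to $z$.

Put
$$U=e^{5/J}S,\qquad V=5\alpha U+2\sigma.$$

**Lemma 4.2.** Suppose that requests $s+1,\dots,t^*$ are ordinary. For every $x\in X\cap B(z,Ab)$, the expected $\rho$-cost of serving them and returning to $z$ is at most
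$$U\min\{v_s^{t^*}(x),b\}+Vb.$$

**Proof.** If $t^*=s$, nothing is paid. Otherwise, $\Omega_{t^*}$ is nonempty, and it suffices to consider $x\in\Omega_{t^*}$.

Some $x'\in\Omega_{t^*}$ satisfies $\|x-x'\|\ge Fb/2=18b/\alpha$. Choose net points $p,q$ within $\alpha b$ of $x,x'$, respectively. They define a candidate, and
$$v_s^{t^*}(p)\le v_s^{t^*}(x)+\alpha b\le2b,\qquad v_s^{t^*}(q)\le2b.$$
By (5) and (7), its expected $\rho$-cost is at most
$$\rho Ab+S_J\big(v_s^{t^*}(x)+4\alpha b\big)+\sigma b.$$

There are at most $(12J^5)^{2n}$ candidates, and they remain in $B(z,2Ab)$. The initial move, the return, and the additive term of Theorem 3.2 together amount to at most
$$\big(3\rho A+8\rho An\,\alpha^{-1}\ln(12J^5)\big)b\le\alpha b.$$
Here, we used $A\le4J^3$, $n\le J/400$, and $\ln(12J^5)\le J$. Finally, $(1+\alpha)S_J\le U$. □

It remains to describe the passage from one phase to the next. Serve a terminal request $f_t$ at a point attaining
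$$w=\min_{x\in X}\big(f_t(x)+2\rho\|x-z\|\big),$$
and return to $z$. This has $\rho$-cost $w$. Then, apply one of two rules.

*Contraction.* If some $x\in X\cap B(z,3Fb)$ satisfies $v_s^t(x)\le b/2$, move to such a point. Take it as the new center, with budget $b/2$.

*Expansion.* Otherwise, keep the center and take the budget $b'=K(b+w)$.

Initially, the algorithm stays at $x_0$ as long as the requests vanish there. Deleting those requests does not increase OPT, so we may assume that $f_1(x_0)>0$. The first phase has center $x_0$ and budget $b_1=v_0^1(x_0)$, and $0<b_1\le\mathrm{OPT}$. The phases, centers, and budgets depend only on the requests.

**Theorem 4.1.** In Cases I and II, if the class is $(S,\rho)$-chaseable in dimension $m-1$, where $1\le m\le n$, then it is
$$\big(e^{20/K}S+94K\sigma,\ \rho\big)\text{-chaseable in dimension }m.$$

**Proof.** Fix an optimal path $y$. For a phase beginning at time $s$, let $c$ be the cost of $y$ during the phase, and put
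$$d=\|y_s-z\|,\qquad\Psi=(d-2Fb)_+.$$
Initially, $\Psi=0$. Call the phase *near* if $d\le Ab$, and *far* otherwise. If the last phase is unfinished and far, regard it as an expansion with $w=0$. Comparing the terminal choice with $y_t$ gives
$$w\le f_t(y_t)+2\rho(d+\|y_t-y_s\|)\le c+2\rho d.\tag{8}$$

*Step 1: Changes in $\Psi$.* Consider a contraction to $x$. We claim that
$$\|y_s-x\|>Fb\quad\text{implies}\quad c>b/2.\tag{9}$$
Otherwise, take the point of $[x,y_s]$ at distance $Fb$ from $x$. It lies in $B(z,4Fb)$, and by (4) it belongs to $\Omega_t$. So does $x$, contradicting the fact that $t$ is terminal.

If $\|y_s-x\|\le Fb$, the next value of $\Psi$ is at most $c$. Otherwise, by (9), it is at most
$$\Psi+c+4Fb\le\Psi+9Fc.$$

At an expansion, the next value is at most $\Psi+c-G$, where
$$G=(d-2Fb)_+-(d-2Fb')_+\ge0.$$
Summing over the phases yields
$$\sum_{\text{expansions}}G\le9F\cdot\mathrm{OPT}.\tag{10}$$

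*Step 2: The sum of the budgets.* In a far expansion, both $d$ and $2Fb'$ are at least $2FKb$. Hence,
$$G=\min\{d,2Fb'\}-2Fb\ge\tfrac12\min\{d,2Fb'\}\ge FKb.$$
If $d\ge2Fb'$, then also $G\ge FKw$. If $d<2Fb'$, then $G\ge d/2$, and (8) gives $w\le c+4\rho G$. Since $4\rho\le1/(FK)$, every far expansion satisfies
$$b\le\frac G{FK},\qquad w\le c+\frac G{FK}.\tag{11}$$

In a near expansion, (8) gives $w\le c+b$. If $c\le b/2$, the absence of a contraction forces $d>3Fb$, and so $G\ge Fb$. Thus, $b\le2c+G/F$ in any near expansion.

It follows that $b+w\le5c+2G/F$ for every expansion. By (10),
$$\sum_{\text{expansions}}b'\le23K\cdot\mathrm{OPT}.$$
Between expansions, the budgets are successively halved. Therefore,
$$\sum_{\text{phases}}b\le2b_1+46K\cdot\mathrm{OPT}\le47K\cdot\mathrm{OPT}.\tag{12}$$

*Step 3: The cost of the phases.* In a near phase, apply Lemma 4.2 with $x=y_s$, and use the first inequality in (8). A possible move of the center has $\rho$-cost at most $3\rho Fb\le2\rho Ab$. Since $4\rho A\le\alpha$, the expected $\rho$-cost of the phase is at most
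$$(U+2\rho)c+(V+\alpha)b.\tag{13}$$
This argument applies to any comparison path starting in $B(z,Ab)$.

In a far contraction, apply it to an optimal path for the phase starting at the new center. That path has cost at most $b/2$, which is less than $c$ by (9). Thus, (13) holds again.

In a far expansion, Lemma 4.2 and (11) bound the expected $\rho$-cost by
$$Ub+Vb+w\le c+Vb+\frac{2UG}{FK}.$$

Add these estimates, using (10) and (12). The total is at most
$$\big[U+2\rho+18U/K+47K(6\alpha U+2\sigma)\big]\mathrm{OPT}.$$
As $J\ge20K$, we have $282K\alpha+2\rho\le1/K$ and $U\le e^{1/K}S$. The bracket is therefore at most
$$U(1+19/K)+94K\sigma\le e^{20/K}S+94K\sigma.\qquad\square$$

In dimension zero, every class is $(1,\rho)$-chaseable. The main results now follow by induction. From here on, $C$ denotes an absolute constant.

**Theorem 4.2.** Let $1\le\kappa<\infty$ and $0<\eta\le1$. For every domain in $E^n$ and every starting point, there is a randomized online algorithm such that, for every finite sequence in $\mathcal P_\kappa$ fixed in advance,
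$$\mathbb E\sum_tf_t(x_t)\le(1+\eta)\,\mathrm{OPT}$$
and
$$\mathbb E\sum_t\|x_t-x_{t-1}\|\le C\big(n/\eta+\kappa\log2\kappa\big)^9\,\mathrm{OPT}.$$

**Proof.** Take
$$K=\lceil40n/\eta\rceil,\qquad J=\max\{20K,\ \lceil400\kappa\log_2(2\kappa)\rceil\}.$$
For $r=J/\kappa$, we have $2^{r/2}\ge2r^2$ and $2^{r/2}\ge\kappa^2$. Hence, $2^{J/\kappa}\ge2J^2$, and Case I applies. After $n$ applications of Theorem 4.1, the class is $(e^{\eta/2},J^{-9})$-chaseable in dimension $n$. Finally, $e^{\eta/2}\le1+\eta$. □

Case II turns an algorithm with ratio $S'/\rho'$ into one whose ratio depends on $\rho'$ only logarithmically, and it can be repeated. Let $\lg x=\max\{1,\log_2x\}$, and let $\lg_k$ be its $k$th iterate. Let $\log^*x$ be the least $k\ge1$ with $\lg_kx=1$.

**Theorem 4.3.** For every integer $k\ge1$, every domain in $E^n$, and every starting point, there is a randomized online algorithm with competitive ratio at most
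$$2(128n)^{2k}(512\,nk\lg_kN)^9\tag{14}$$
against an oblivious adversary, in each of the following situations:

(a) there are at most $T$ quasiconvex requests, $T$ is known, and $N=T$;

(b) the requests, of any finite number, belong to $\mathcal Q_\kappa$, where $\kappa<\infty$ is known, and $N=\kappa$.

**Proof.** We construct algorithms with parameters $(D_k,\rho_k)$, where $D_k=2(128n)^{2k}$. Write $R_k=D_k/\rho_k$.

In (a), the example of Section 3 allows $R_0=4T$. In (b), the proof of Theorem 4.2, with $\eta=1$, allows $R_0\le2(800n\kappa^2)^9$. In both situations,
$$2\log_2R_0\le400\,n\lg N.$$

For $k\ge1$, take $K=20n$, $J_k=\lceil400\,nk\lg_kN\rceil$, and $\rho_k=J_k^{-9}$. For $k\ge2$,
$$2\log_2R_{k-1}\le2+28nk+18\big(9+\log_2(nk)+\lg_kN\big)\le228\,nk\lg_kN.$$
Thus, $2^{J_k/2}\ge R_{k-1}$ for all $k\ge1$. Also, $2^{J_k/2}\ge2J_k^2$. Case II therefore applies with $(S',\rho')=(D_{k-1},\rho_{k-1})$.

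After $n$ applications of Theorem 4.1, the first parameter is at most
$$e\,(1+3760n^2D_{k-1})\le(128n)^2D_{k-1}=D_k.$$
This completes the induction, and $R_k$ is bounded by (14). □

**Corollary 4.1.** For every domain in $E^n$ and every starting point, there is a randomized online algorithm whose expected cost on any $T$ quasiconvex requests fixed in advance is at most
$$(Cn)^{2\log^*T+9}\,\mathrm{OPT}.$$
The algorithm need not know $T$.

**Proof.** Let $T_0=0$, $T_1=2$, and $T_{k+1}=2^{T_k}$ for $k\ge1$, so that $\lg_kT_k=1$. Serve the requests with indices in $(T_{k-1},T_k]$ by the $k$th algorithm of Theorem 4.3(a), with horizon $T_k$, started afresh from $x_0$.

The optimum from $x_0$ for such a block is at most OPT. Returning to $x_0$ at most doubles its cost. It remains to sum (14), with $N=T_k$, over $k\le\log^*T$. □

## 5. Application

A mobile facility must remain in a closed convex region. In period $t$, finitely many clients appear at points $d_{ti}$. Client $i$ measures distance by a norm or finite gauge $\gamma_{ti}$ and has a nonnegative, continuous, nondecreasing transportation cost $h_{ti}$. The cost of the period is
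$$f_t(x)=\max_ih_{ti}\big(\gamma_{ti}(x-d_{ti})\big)\qquad\text{or}\qquad f_t(x)=\sum_ih_{ti}\big(\gamma_{ti}(x-d_{ti})\big).$$
The first is a dynamic form of the minimax problem of Ref. 1. The second is in general not even quasiconvex.

Suppose that every $h_{ti}$ satisfies the hypotheses of Theorem 2.2. Condition (3) says that marginal cost is at least $1/\kappa$ times average variable cost. Then, $f_t\in\mathcal P_\kappa$, and Theorem 4.2 gives a ratio polynomial in $n$ and $\kappa$. It does not depend on the number of periods, the number of clients, or the gauges.

Capped costs do not satisfy (3). For these, and for penalties incurred outside closed convex sets, we have the following result.

**Corollary 5.1.** Corollary 4.1 holds, with an additional factor $n+1$, for requests in $\mathcal P_\infty$. In particular, it holds when each request is a finite sum of quasiconvex requests.

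**Proof.** For $f\in\mathcal P_\infty$, put
$$\check f(x)=\inf\big\{c\ge0\mid x\in\overline{\operatorname{conv}}\{f\le c\}\big\}.$$
Its level sets are closed and convex, and $\check f\le f$. By Carathéodory's theorem, (2), and lower semicontinuity, $f\le(n+1)c$ on the closed convex hull of $\{f\le c\}$. Hence, $f\le(n+1)\check f$. Run the algorithm on the functions $\check f_t$. □

## 6. Concluding Remarks

Against an oblivious adversary, a polynomial competitive ratio survives when subgradients are replaced by lower subgradients that are a bounded multiple of the gradient. Randomization gains nothing at $\kappa=1$, and gains an exponential factor for every fixed $\kappa>1$.

We have not obtained a polynomial ratio independent of the horizon for all quasiconvex requests. Whether $\log^*T$ can be removed from the exponent in Corollary 4.1 is left open. By Case II, it would suffice to prove $(S',\rho')$-chaseability, without a horizon, with $S'$ polynomial in $n$ and $1/\rho'$ bounded by a tower of exponentials in $n$ of any fixed height.

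The exponent 9 has not been optimized. The algorithm also uses complete knowledge of past requests, solves nonconvex subproblems, and simulates very many candidates. It would be useful to have a method with a comparable ratio that works from function values and lower subgradients alone.
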